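# Discharge and Strength in a Grounded Arithmetic with Transparent Truth

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflective Grounded Arithmetic (RGA) discharges only decided hypotheses, and this restriction stops its internal soundness proof. This paper removes the restriction in a first-order setting and measures what the removal adds.

Discharging Grounded Arithmetic (DGA) has a fully transparent truth predicate, an unrestricted induction rule, and contraction-free conditionals $\multimap_1,\multimap_2,\dots$. If a derivation detaches only the first $k$ conditionals, any of its hypotheses can be discharged with the next. DGA is consistent. For each $k\ge1$, its level $k$ proves exactly the $\Pi_2$ theorems of $\mathrm I\Sigma_{k+2}$. With the constant-domain rule, level $k$ proves exactly the arithmetical theorems of ramified analysis below a tower of $k+2$ omegas. All levels together have the implication-free arithmetical theorems of Heyting arithmetic and, with that rule, the arithmetical theorems of the Kripke–Feferman theory.

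When RGA's terms are adjoined as atoms, with axioms for their connectives and local rules, the system stays sound. Its first level then proves RGA's soundness and consistency by induction on proofs. The upper bounds on strength are not claimed for this extension. If the new formulas are instead made terms subject to RGA's rules, then a detaching conditional with the identity law and the counterexample rule cannot consistently carry the T-biconditionals.

## 1 Introduction

Curry's paradox puts a familiar price on transparent truth. If "$\varphi$ is true" and $\varphi$ are interchangeable, and the usual structural rules hold, then no conditional obeys both modus ponens and conditional proof. Grounded arithmetic pays by restricting conditional proof. Ford's RGA [For26] reasons freely under any hypothesis, but discharges the hypothesis only when it is provably *decided*, that is, true or false.

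The restriction has a mathematical cost. Ford's internal soundness proof, an induction over coded proofs called the *fold*, stops at a judgment $Y\vdash Y$ with $Y$ ungrounded. The induction needs to say "if $Y$ is true then $Y$ is true", and cannot [For26, §5.7]. The paracomplete truth theory PKF falls short of its classical counterpart KF for a similar reason: Gentzen's well-ordering proof needs an implication inside an induction formula [HH06].

Ford leaves three related questions open [For26, §8]. Can contraction-free discharge reach undecided hypotheses? Can a non-material conditional carry the T-biconditionals? Can a primitive transparent truth predicate be added consistently? This paper takes up these questions and the quantitative one behind them: how much mathematics does discharge buy?

**Takeaways.** The paper has three main results.

(a) *Every hypothesis can be discharged* (Section 3). DGA is a consistent first-order system with one type-free truth predicate. In it, $\Gamma,\chi\vdash\varphi$ holds exactly when $\Gamma\vdash\chi\multimap_j\varphi$ for some $j$.

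(b) *Each level of discharge has an exact strength* (Sections 4 and 5). Let $\mathrm{DGA}_k$ allow modus ponens only for $\multimap_1,\dots,\multimap_k$. Let CD be the constant-domain rule, and put $\omega_1=\omega$ and $\omega_{n+1}=\omega^{\omega_n}$.

| system | same $\Pi_2$ theorems as | with CD, same arithmetical theorems as |
|---|---|---|
| $\mathrm{DGA}_1$ | $\mathrm I\Sigma_3$ | ramified analysis below $\omega^{\omega^\omega}$ |
| $\mathrm{DGA}_k$, $k\ge1$ | $\mathrm I\Sigma_{k+2}$ | ramified analysis below $\omega_{k+2}$ |
| DGA | PA | KF |

PKF corresponds to ramified analysis below $\omega^\omega$. So with CD the levels climb from PKF to KF, one exponential per conditional.

(c) *One conditional completes the fold, but it must not form terms* (Section 6). With RGA's terms as atoms, and axioms for their connectives and local rules, level 1 proves RGA sound and consistent. In this layered language all three questions have positive answers. If conditionals are terms subject to RGA's rules, the second question has a negative answer for every detaching conditional with the identity law and the counterexample rule.

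**What is new.** Levels of implication are Myhill's idea [Myh75], and consistency proofs without contraction go back to Grishin [Gri82]. The contribution here is the exact calibration (b) and the results (c) about RGA. The main tool is an ordinal weight under which each level is affine on its own scale, while duplication at a lower level costs it only a constant.

**Kinds of claim.** The proofs are ordinary mathematical proofs and have not been mechanized. The equivalences in (b) concern DGA. They do not determine the strength of RGA or of the extension in (c).

**Outline.** Section 2 lists the imported facts. Section 3 defines DGA, Section 4 proves the lower bounds, and Section 5 proves the upper bounds. Section 6 returns to RGA. Sections 7 and 8 discuss related work and conclude.

## 2 Background

### 2.1 Reflective Grounded Arithmetic

RGA's formulas are untyped $\lambda$-terms with $0$, $S$, $=$, $\neg$, $\lor$, a divergent constant, a recursor and a universal quantifier $\mathcal A$. The truth values are the numerals $1$ and $0$. Terms are taken to be well-formed throughout. Section 6 uses three facts from [For26].

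- *Rules* (Figure 1 and Appendix D there). Eight rules read or change the context: hypothesis, weakening, cut, substitution, disjunction elimination, universal introduction, elimination of a negated universal, and induction. Every other rule is *local*. It passes from $\Gamma\vdash a_1,\dots,\Gamma\vdash a_m$ to $\Gamma\vdash c$ under a primitive-recursive condition on $a_1,\dots,a_m,c$.
- *The $\omega$-semantics* (§3.3 there). A term has at most one value. The connectives are strong Kleene. The term $\mathcal A\cdot u$ is true when every $u\cdot\underline n$ is true, and false when one is false. Every RGA entailment preserves truth in this semantics.
- *Compilation* (§3.2 there). Each primitive-recursive function is computed by a closed term, provably at every numeral.

### 2.2 Classical measures of strength

Fix a standard primitive-recursive ordering of $\mathbb N$ of type $\varepsilon_0$. Ordinal variables and operations in formal theories refer to this ordering. Primitive recursive arithmetic, PRA, proves the following, with $\eta$ and $n$ given by primitive-recursive functions:

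$$\text{if }\delta<\beta+\omega^\xi,\text{ then }\delta\le\beta,\text{ or }\eta<\xi\text{ and }\delta<\beta+\omega^\eta n.\tag{1}$$

Ramified analysis $\mathrm{RA}_{<\lambda}$ is taken in first-order form. For every $\gamma<\lambda$ and every formula $\theta(\beta,x,X)$ arithmetical in a binary predicate $X$, it adds to PA a predicate $H$ with the axiom

$$\forall\beta<\gamma\ \forall x\,\bigl(H(\beta,x)\leftrightarrow\theta(\beta,x,H_{<\beta})\bigr).$$

Here $H_{<\beta}(\delta,y)$ means $\delta<\beta\land H(\delta,y)$. Induction extends to the new predicates.

The scheme $\mathrm{WO}(\alpha)$ states, for each primitive-recursive $o$, that
$$\forall x\,\exists i\,\bigl(o(x,i)\ge\alpha\ \lor\ o(x,i+1)\ge o(x,i)\bigr).$$

The following facts are standard [Gen43, Min73, Som95].

- **F1.** PA, with induction extended to any larger language, proves transfinite induction up to each $\alpha<\varepsilon_0$ for that language.
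- **F2.** For $n\ge2$, $\mathrm I\Sigma_n$ proves $\Pi_2$ transfinite induction up to each $\alpha<\omega_n$.
- **F3.** For $n\ge1$, every $\Pi_2$ theorem of $\mathrm I\Sigma_n$ follows from PRA and the schemes $\mathrm{WO}(\alpha)$ with $\alpha<\omega_{n+1}$.

PKF has the arithmetical theorems of $\mathrm{RA}_{<\omega^\omega}$ [HH06], and KF has those of $\mathrm{RA}_{<\varepsilon_0}$ [Fef91].

## 3 Discharging Grounded Arithmetic

### 3.1 The language and the rules

**The language.** Terms are those of PRA. The literals are $s=t$, $s\ne t$, $Ts$ and $\neg Ts$. Formulas are closed under $\land,\lor,\forall,\exists$, the conditionals $\varphi\multimap_j\psi$ for $j\ge1$, and their formal negations $\neg(\varphi\multimap_j\psi)$. De Morgan's laws extend $\neg$ to an involution on formulas.

Conditionals associate to the right and bind more weakly than $\land$ and $\lor$. Bound variables are renamed freely, and $\bot$ is $0\ne0$. A formula is *arithmetical* if it contains neither $T$ nor a conditional.

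Let $\varphi(v_1,\dots,v_r)$ have code $e$ and no other free variables. Then $\ulcorner\varphi(\dot t_1,\dots,\dot t_r)\urcorner$ is the term $\mathrm{sub}_r(\underline e,t_1,\dots,t_r)$, where $\mathrm{sub}_r$ computes the codes of numeral instances. For $r=0$ it is $\underline e$. An *unfolding* replaces one literal $T\ulcorner\varphi(\dot{\vec t})\urcorner$ by $\varphi(\vec t)$, or one literal $\neg T\ulcorner\varphi(\dot{\vec t})\urcorner$ by $\neg\varphi(\vec t)$. The literal may occur anywhere, including under quantifiers and conditionals.

**Steps.** A *step* $\varphi\triangleright\psi$ is one of the following. Here and in the axioms below, $x$ is not free in $\chi$.

- **S1.** $\varphi_0\land\varphi_1\triangleright\varphi_i$; $\ \forall x\varphi\triangleright\varphi(t)$; $\ \varphi_i\triangleright\varphi_0\lor\varphi_1$; $\ \varphi(t)\triangleright\exists x\varphi$.
- **S2.** $s=t\land\varphi(s)\triangleright\varphi(t)$; $\ s=t\land s\ne t\triangleright\varphi$.
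- **S3.** $\chi\land(\varphi\lor\psi)\triangleright(\chi\land\varphi)\lor(\chi\land\psi)$; $\ \chi\land\exists x\varphi\triangleright\exists x(\chi\land\varphi)$.
- **S4.** An unfolding, in either direction.
- **S5.** $\neg(\varphi\multimap_j\psi)\triangleright\bigl((\varphi\multimap_j\psi)\multimap_1\bot\bigr)$, and its converse.

The optional step **CD** is $\forall x(\chi\lor\varphi)\triangleright\chi\lor\forall x\varphi$. With $\chi=\exists x\neg\varphi$, it shows that a universal with decided instances is decided. That consequence is the extra rule of Ford's system OGA.

**Basic rules.** Judgments are $\Gamma\vdash\varphi$, with $\Gamma$ a finite set. The basic rules are:

- hypothesis, weakening, cut, and substitution of a term for a free variable;
- $\land$-introduction, $\forall$-introduction, $\lor$-elimination and $\exists$-elimination, as in natural deduction;
- from $\Gamma\vdash\varphi$ infer $\Gamma\vdash\psi$, for each step $\varphi\triangleright\psi$;
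- $\Gamma\vdash\theta$, for each quantifier-free theorem $\theta$ of PRA, cited with its proof;
- induction: from $\Gamma\vdash\varphi(0)$ and $\Gamma,\varphi(x)\vdash\varphi(Sx)$ infer $\Gamma\vdash\varphi(t)$, for every $\varphi$, with $x$ not free in $\Gamma$.

**The conditionals.** For every $j$ the following are axioms in every context, where $\multimap$ stands for $\multimap_j$.

- **A1.** $\varphi\multimap\psi$, for each step $\varphi\triangleright\psi$.
- **A2.** $(\psi\multimap\chi)\multimap(\varphi\multimap\psi)\multimap\varphi\multimap\chi$; $\ (\varphi\multimap\psi\multimap\chi)\multimap\psi\multimap\varphi\multimap\chi$; $\ \varphi\multimap\psi\multimap\varphi$.
- **A3.** $(\chi\multimap\varphi)\land(\chi\multimap\psi)\multimap\chi\multimap\varphi\land\psi$; $\ \forall x(\chi\multimap\varphi)\multimap\chi\multimap\forall x\varphi$.
- **A4.** $(\varphi\multimap\chi)\land(\psi\multimap\chi)\multimap\varphi\lor\psi\multimap\chi$; $\ \forall x(\varphi\multimap\chi)\multimap\exists x\varphi\multimap\chi$.
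- **A5.** $\varphi\land(\varphi\multimap_i\psi)\multimap_j\psi$, for $i<j$.
- **A6.** $\varphi\multimap_1\neg\varphi\multimap_1\bot$.

Each $\multimap_j$ has modus ponens. Write $\vdash_k$ for derivability with modus ponens only for $j\le k$, and call this system $\mathrm{DGA}_k$. Thus $\vdash_0$ uses no modus ponens. Levels restrict derivations only: all the systems have the same language and the same truth predicate.

By S2, quantifier-free arithmetical formulas obey classical logic at level 0. By A6, the explosion rule $\varphi,\neg\varphi\vdash\psi$ holds for all formulas at level 1.

### 3.2 Every hypothesis can be discharged

**Lemma 3.1.** *The following rules for $\multimap\,=\,\multimap_j$ are derivable at level $j$, in any context in which $x$ is not free. Assume also that $x$ is not free in $\chi$ or $\theta$.*

1. *$\multimap$ is reflexive and transitive, and $\varphi$ gives $\chi\multimap\varphi$.*
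2. *$\chi\multimap\varphi$ and $\chi\multimap\psi$ give $\chi\multimap\varphi\land\psi$. Also, $\chi\multimap\varphi$ and $\chi\land\varphi\multimap\psi$ give $\chi\multimap\psi$.*
3. *$\chi\multimap\varphi\lor\psi$, $\ \chi\land\varphi\multimap\theta$ and $\chi\land\psi\multimap\theta$ give $\chi\multimap\theta$.*
4. *$\chi\multimap\varphi$ gives $\chi\multimap\forall x\varphi$. Also, $\chi\multimap\exists x\varphi$ and $\chi\land\varphi\multimap\theta$ give $\chi\multimap\theta$.*
5. *$\chi\multimap\varphi(0)$ and $\chi\land\varphi(x)\multimap\varphi(Sx)$ give $\chi\multimap\varphi(t)$.*

*Proof.* Part 1 follows from A2; for reflexivity, permute $\varphi\multimap 0=0\multimap\varphi$. Part 2 follows from A3 and part 1. Parts 3 and 4 follow from A3, A4 and the instances of A1 at S3. For part 5, part 2 derives $\chi\multimap\varphi(Sx)$ from the hypothesis $\chi\multimap\varphi(x)$, so the induction rule applies. ∎

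**Theorem 3.2 (discharge).** *If $\Gamma,\chi\vdash_k\varphi$ and $j>k\ge0$, then $\Gamma\vdash_j\chi\multimap_j\varphi$. This remains true when further steps, such as CD, are added.*

*Proof.* Show by induction on derivations that $\Delta\vdash_k\varphi$ implies $\vdash_j\bigwedge\Delta\multimap_j\varphi$, where $\bigwedge\emptyset$ is $0=0$.

Hypothesis and weakening use projections and Lemma 3.1(2). Axioms use Lemma 3.1(1), steps use A1, and substitution uses substitution. The other basic rules are parts 2–5 of the lemma. Modus ponens at level $i\le k$ uses part 2 and A5.

Finally, parts 1 and 2 give $\Gamma\vdash_j\chi\multimap_j\bigwedge(\Gamma\cup\{\chi\})$. ∎

**Proposition 3.3.** *At level 1, $T\ulcorner\varphi\urcorner\multimap_1\varphi$ and its converse are theorems for every sentence $\varphi$. The counterexample rule $\varphi,\neg\psi\vdash\neg(\varphi\multimap_1\psi)$ also holds.*

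*Proof.* The first claim is A1 at S4. For the second, $\varphi$ and A2 give $(\varphi\multimap_1\psi)\multimap_1\psi$, while $\neg\psi$ and A6 give $\psi\multimap_1\bot$. Compose these and apply S5. ∎

## 4 What discharge proves

### 4.1 One exponential per conditional

For a formula $\varphi(\delta)$, possibly with parameters, write $\Phi(\beta)$ for $\forall\delta(\delta\ge\beta\lor\varphi(\delta))$. Call $\varphi$ *$j$-progressive* if $\Phi(\beta)\vdash_j\varphi(\beta)$ with $\beta$ free.

**Lemma 4.1.** *Let $0\le j\le k$. If $\varphi$ is $j$-progressive, then $\vdash_k\Phi(\gamma)$ for each $\gamma<\omega_{k-j+2}$. The same holds with CD.*

*Proof.* Argue by downward induction on $j$.

Let $j=k$. Progressiveness gives $\Phi(\beta)\vdash_k\Phi(\beta+1)$. Suppose $\Phi(\beta)\vdash_k\Phi(\beta+\omega^m)$. Substitution and the induction rule give $\Phi(\beta)\vdash_k\Phi(\beta+\omega^mn)$ with $n$ free. Hence $\Phi(\beta)\vdash_k\Phi(\beta+\omega^{m+1})$. Since $\Phi(0)$ is provable, this reaches every ordinal below $\omega^\omega$.

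Let $j<k$, write $\multimap$ for $\multimap_{j+1}$, and form Gentzen's jump
$$J(\xi)\ :=\ \forall\beta\,\bigl(\Phi(\beta)\multimap\Phi(\beta+\omega^\xi)\bigr).$$
We show that $J$ is $(j+1)$-progressive. Assume $J(\eta)$ for all $\eta<\xi$. By Lemma 3.1(1,4) and cases on a quantifier-free formula, it suffices to derive $\Phi(\beta)\multimap\varphi(\delta)$ under the hypothesis $\delta<\beta+\omega^\xi$. Use the alternatives in (1).

- Suppose $\delta\le\beta$. Then $\Phi(\beta)$ entails $\Phi(\delta)$, and hence $\varphi(\delta)$, at level $j$. Apply Theorem 3.2.
- Suppose $\eta<\xi$ and $\delta<\beta+\omega^\eta n$. The hypothesis $J(\eta)$, transitivity and the induction rule give $\Phi(\beta)\multimap\Phi(\beta+\omega^\eta n)$. Theorem 3.2 gives $\Phi(\beta+\omega^\eta n)\multimap\varphi(\delta)$. Compose the two.

The induction hypothesis now gives $\vdash_kJ(\xi)$ for each $\xi<\omega_{k-j+1}$. Modus ponens at $\beta=0$ gives $\vdash_k\Phi(\omega^\xi)$, and these ordinals are cofinal in $\omega_{k-j+2}$. ∎

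*Classical versus grounded.* Classically the jump can be repeated with the same conditional. Here the proof uses $J(\eta)$ an unbounded number of times. A hypothesis may be reused in this way, but the resulting entailment must be discharged one level up.

### 4.2 The lower bounds

**Theorem 4.2.** *For $k\ge1$, $\mathrm{DGA}_k$ proves every $\Pi_2$ theorem of $\mathrm I\Sigma_{k+2}$.*

*Proof.* First derive $\mathrm{WO}(\omega^\gamma)$ for $\gamma<\omega_{k+2}$. Fix $o$, suppress its parameter, and put
$$
\begin{aligned}
Z&:=\exists i\,\bigl(o(i)\ge\omega^\gamma\lor o(i+1)\ge o(i)\bigr),\\
Q(\beta)&:=Z\lor\exists i\ o(i)<\beta,\\
P(\xi)&:=\forall\beta\,\forall i\,\bigl(o(i)\ge\beta+\omega^\xi\lor Q(\beta)\bigr).
\end{aligned}
$$

The formula $P$ is $0$-progressive. To see this, assume $P$ below $\xi$ and $o(i)<\beta+\omega^\xi$, and use (1).

- If $o(i)\le\beta$, then $o(i+1)\ge o(i)$ or $o(i+1)<\beta$. Either alternative gives $Q(\beta)$.
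- Otherwise $Q(\beta+\omega^\eta n)$ holds with $\eta<\xi$. The hypothesis $P(\eta)$ leads from $Q(\beta'+\omega^\eta)$ to $Q(\beta')$ by basic rules. Induction on $m$ gives $Q(\beta+\omega^\eta(n\mathbin{\dot-}m))$, and so $Q(\beta)$.

Lemma 4.1 gives $\vdash_kP(\gamma)$. Its instance at $\beta=i=0$ yields $Z$. So $\mathrm{DGA}_k$ proves $\mathrm{WO}(\alpha)$ for all $\alpha<\omega_{k+3}$.

Now let $\mathrm I\Sigma_{k+2}\vdash\forall x\exists y\,\theta$, with $\theta$ quantifier-free. By F3 and Herbrand's theorem, PRA proves a disjunction
$$\neg\rho_1(t_1,v_1)\lor\dots\lor\neg\rho_m(t_m,v_m)\lor\theta(x,s_1)\lor\dots\lor\theta(x,s_l).$$
Here each $\forall u\exists v\,\rho_i$ is one of those instances of WO, and $t_i$ contains only the variables $x,v_1,\dots,v_{i-1}$. Obtain $v_1,\dots,v_m$ in turn by $\exists$-elimination. The disjunction then gives $\exists y\,\theta$. ∎

**Theorem 4.3.** *For $k\ge1$, $\mathrm{DGA}_k+\mathrm{CD}$ proves every arithmetical theorem of $\mathrm{RA}_{<\omega_{k+2}}$.*

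*Proof.* Fix $\theta(\beta,x,X)$ and $\gamma<\omega_{k+2}$. Let $e$ code the formula in the variables $z,\beta,x$ obtained from $\theta$ by replacing $X(\delta,y)$ with $\delta<\beta\land T\,\mathrm{sub}_3(z,z,\delta,y)$. Put $G(\beta,x):=T\,\mathrm{sub}_3(\underline e,\underline e,\beta,x)$. Then $G(\beta,x)$ unfolds to $\theta(\beta,x,G_{<\beta})$, and its negation unfolds to the negation of that formula.

The formula $\forall x(G(\beta,x)\lor\neg G(\beta,x))$ is $0$-progressive. Indeed, if it holds below $\beta$, then $G_{<\beta}$ is decided. Decidedness passes through $\land$ and $\lor$ by cases, and through the quantifiers by CD. So $\theta(\beta,x,G_{<\beta})$ is decided, and hence so is $G(\beta,x)$.

By Lemma 4.1, level $k$ proves that $G_{<\gamma}$ is decided. Interpret $H$ by $G_{<\gamma}$, and treat each of the finitely many hierarchies in a given proof in this way.

Every translated formula is decided. Classical reasoning on these formulas is therefore available through cases and explosion. The hierarchy axiom follows by unfolding, and the induction axioms follow from the induction rule. Arithmetical sentences are unchanged by the interpretation. ∎

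## 5 Where discharge stops

Fix $k\ge1$. Induction on formulas cannot establish soundness, since unfolding may enlarge a formula forever. This section assigns ordinal weights to pieces of evidence and shows that taking evidence apart always lowers its weight.

### 5.1 Kinds, weights and witnesses

**Kinds.** Call formulas *equivalent* if they are connected by unfoldings and by replacing closed terms with their values. Once closed terms are evaluated, each literal has at most one unfolding, and unfoldings at different occurrences commute. So equivalent formulas have a common iterated unfolding.

Unfolding never changes the main connective of a compound formula. Hence equivalent compound sentences have the same main connective and equivalent immediate parts. Negation and numeral instantiation respect equivalence. From now on, identify equivalent sentences.

A sentence $A\multimap_jB$ has the kind *conditional*. The other two kinds, with their *components*, are as follows.

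| conjunctive | components | disjunctive | components |
|---|---|---|---|
| $A\land B$ | $A,\ B$ | $A\lor B$ | $A,\ B$ |
| $\forall x\varphi$ | all $\varphi(\underline n)$ | $\exists x\varphi$ | all $\varphi(\underline n)$ |
| true arithmetical literal | none | false arithmetical literal | none |
| $\neg(A\multimap_jB)$ | $(A\multimap_jB)\multimap_1\bot$ | | |

A sentence equivalent only to $T$-literals, such as the Liar, has no kind. Two observations will be used. If $A$ has a kind, then $A$ or $\neg A$ is disjunctive or conditional. If $A$ is disjunctive with component $A'$, then $\neg A$ is conjunctive with component $\neg A'$.

**Weights.** Let $\oplus$ be the natural sum of ordinals. Put $E_1(x)=x$ and $E_{j+1}(x)=\omega^{E_j(x)}$. For nonzero ordinals $a,b$, define
$$L_j(a)=\min\{x\ge1: a\le E_j(x)\},\qquad a\circ_jb=E_j\bigl(L_j(a)\oplus L_j(b)\bigr).$$
Thus $\circ_1$ is natural sum, and $\circ_2$ is natural product on infinite powers of $\omega$.

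**Lemma 5.1.** *Each $\circ_j$ is commutative, associative and weakly monotone, and $a\circ_jb>a$. If $i<j$, then $a\circ_ia<1\circ_ja$.*

*Proof.* The first claims hold because $E_j$ is strictly increasing, so that $L_j(E_j(x))=x$ for $x\ge1$.

For the last claim, let $x=L_j(a)$ and $y=E_{j-i}(x)$. Then $a\le E_j(x)=E_i(\omega^y)$. Therefore
$$a\circ_ia\le E_i(\omega^y\cdot2)<E_i(\omega^{y+1})\le E_j(x+1)=1\circ_ja.\qquad∎$$

**Definition 5.2.** Put $\lambda_h=\omega^{\omega^h}$, so that $\lambda_{h+1}=\lambda_h^{\,\omega}$. A *witness* $M:A$ of a sentence $A$, with *weight* $|M|$, is a finite expression built by these clauses.

- **W1.** A closed instance of A1–A6, labelled with its scheme, witnesses itself with weight 1. A true quantifier-free arithmetical sentence witnesses itself, with weight equal to its number of literals.
- **W2.** If $M:A\multimap_jB$ and $N:A$, with $j\le k$, then $MN:B$ has weight $|M|\circ_j|N|$.
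- **W3.** If $M:A$ and $N:B$, then $\langle M,N\rangle:A\land B$ has weight $\max(|M|,|N|)+1$.
- **W4.** Let $d$ be a derivation of $\Gamma\vdash_k\varphi$ of height $h$. Let $\sigma$ assign numerals to the variables, and let $\vec M$ witness the members of $\Gamma\sigma$. Then $d[\sigma;\vec M]:\varphi\sigma$ has weight $E_k(x\cdot\lambda_h)$, where $x=L_k(\max(1,|\vec M|))$.
- **W5.** If $A$ is conjunctive, $\beta\ge1$, and every component of $A$ has a witness of weight below $\beta$, then $[A,\beta]:A$ has weight $\beta$.

Clause W5 is included only for CD and for the extension in Section 6. With W5, the definition is a recursion on weight. Every proper subwitness of a witness is lighter than the whole.

Each of A1–A6 is displayed in the form $P_1\multimap_j\dots\multimap_jP_r\multimap_jQ$, with a single level $j$. Here $r=1$ for A1 and A5, $r=3$ for the first two axioms of A2, and $r=2$ otherwise. A witness is *waiting* if it is such an axiom applied to fewer than $r$ arguments.

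### 5.2 The inversion lemma

**Lemma 5.3.** *Let $M:A$. Then $A$ has a kind, and:*

1. *if $A$ is conjunctive, every component has a witness lighter than $M$;*
2. *if $A$ is disjunctive, some component has a witness lighter than $M$;*
3. *if $A$ is conditional, it has a waiting witness no heavier than $M$.*

*Proof.* Use transfinite induction on $|M|$. To *invert* a lighter witness means to apply the induction hypothesis to it. Whenever $A$ itself has a lighter witness, inversion finishes the case. The cases W1, W3 and W5 are immediate.

**Applications (W2).** Invert the function part and replace it by a waiting witness. This does not increase the weight. So assume $M=c\,M_1\cdots M_s$, where $c$ is an axiom of level $j$ with $r\ge s$ premises. If $s<r$, then $M$ is waiting.

Otherwise $A=Q$. Writing $\mu_i=|M_i|$, we have
$$|M|=1\circ_j\mu_1\circ_j\dots\circ_j\mu_r\ >\ \mu_1\circ_j\dots\circ_j\mu_r .$$
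Each $M_i$ can be inverted. Consider the axioms in turn.

- *A1 at S1 or S5.* In the eliminations, $Q$ is a component of the conjunctive premise, so invert $M_1$. In the introductions, the premise is a component of the disjunctive $Q$ or the sole component of the conjunctive $Q$. Then $M_1$ is the required witness.
- *A1 at S2.* Inversion gives lighter witnesses of both conjuncts. A false literal has no such witness, by part 2. So the second step cannot occur. In the first, $s$ and $t$ have the same value, and $\varphi(s)$ is the sentence $Q$.
- *A1 at S3.* Invert $M_1$, and then invert the witness of the second conjunct. This gives witnesses of $\chi$ and of one disjunct or instance, both of weight below $\mu_1$. Their pair has weight at most $\mu_1$ and witnesses a component of $Q$.
- *A1 at S4.* Already $M_1:Q$.
- *A1 at CD.* For each $n$, two inversions give a witness of $\chi$ or of $\varphi(\underline n)$, of weight below $\mu_1$. If $\chi$ ever occurs, use its witness. Otherwise use $[\forall x\varphi,\mu_1]$.
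- *A2.* The witnesses $M_1(M_2M_3)$, $\ M_1M_3M_2$ and $M_1$, respectively, are lighter witnesses of $Q$.
- *A3.* For each component $Q'$ of $Q$, invert $M_1$ to obtain $N:\chi\multimap_jQ'$. Then $NM_2:Q'$ has weight at most $\mu_1\circ_j\mu_2$.
- *A4.* Invert $M_2$ to obtain a component $B$ and a witness $N':B$. Invert $M_1$ to obtain $N:B\multimap_jQ$. Then $NN':Q$ has weight at most $\mu_1\circ_j\mu_2$.
- *A5.* Invert $M_1$ at both conjuncts and apply one result to the other. This witnesses $Q$ with weight at most $\mu_1\circ_i\mu_1$, which is below $1\circ_j\mu_1$ by Lemma 5.1.
- *A6.* Here $|M|=1\oplus\mu_1\oplus\mu_2$. By inversion $\varphi$ has a kind, and by symmetry we may assume that it is conditional or disjunctive. If it is conditional, invert $M_2$ to obtain $N:\varphi\multimap_1\bot$. Then $NM_1:\bot$ is lighter than $M$. If it is disjunctive, invert $M_1$ to obtain a component $B$ and $N:B$, and invert $M_2$ to obtain $N':\neg B$. Applying A6 at $B$ witnesses $\bot$ with weight $1\oplus|N|\oplus|N'|<|M|$.

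**Derivations (W4).** Let $M=d[\sigma;\vec M]$ have weight $E_k(x\lambda_h)$. If $h=0$, then $d$ is a hypothesis or an axiom. A member of $\vec M$, or a witness of finite weight from W1, is then a lighter witness of $A$.

Let $h>0$ and $\lambda=\lambda_{h-1}$. An immediate subderivation, supplied with inputs of weight at most $E_k(y)$, forms a witness of weight at most $E_k(y\lambda)$. Any weight at most $E_k(x\lambda^n)$, with $n$ finite, is below $|M|=E_k(x\lambda^\omega)$. Put $a=E_k(x\lambda)$ and consider the last rule of $d$.

- *Weakening and substitution.* Use the subderivation with adjusted inputs and assignment. The weight is at most $a$.
- *Steps, modus ponens and $\land$-introduction.* Apply A1 at level 1 to the premise witness, apply one premise witness to the other, or pair them. By Lemma 5.1 the weight is at most $a\circ_ka=E_k(x\lambda\oplus x\lambda)\le E_k(x\lambda^2)$.
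- *$\forall$-introduction.* Assign $\underline n$ to the eigenvariable. The subderivation then witnesses the $n$th component with weight at most $a$.
- *Cut.* Supply the witness of the first premise to the second subderivation. The weight is at most $E_k(x\lambda^2)$.
- *$\lor$- and $\exists$-elimination.* Invert the witness of the major premise. Supply the result to the matching subderivation, assigning the eigenvariable if there is one. The weight is again at most $E_k(x\lambda^2)$.
- *Induction.* Let $n$ be the value of $t\sigma$. Start from the base witness and apply the step subderivation at $0,\dots,n-1$. The weight is at most $E_k(x\lambda^{n+1})$. ∎

### 5.3 The exact strength

**Theorem 5.4.** *Let $k\ge1$.*

1. *Every arithmetical theorem of $\mathrm{DGA}_k$ is a theorem of $\mathrm I\Sigma_{k+2}$. The two systems prove the same $\Pi_2$ sentences.*
2. *$\mathrm{DGA}_k+\mathrm{CD}$ and $\mathrm{RA}_{<\omega_{k+2}}$ prove the same arithmetical sentences.*

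*Proof.* Theorems 4.2 and 4.3 give the lower bounds. For the upper bounds, fix a derivation $d$ of an arithmetical sentence $A$ from no hypotheses, of height $h$. By W4, $A$ has a witness of weight
$$\gamma=E_k(\lambda_h)<E_k(\omega_3)=\omega_{k+2}.$$

Restrict W4 to the subderivations of $d$. Lemma 5.3 holds under this restriction, with the same proof. Only finitely many PRA theorems occur in $d$, and both target theories prove that all their numeral instances are true. We formalize the lemma for weights up to $\gamma$.

*Without CD*, omit W5. A witness, together with the unfoldings that justify its formation, is then a finite object. It can be checked using the evaluation function for closed PRA terms, which $\mathrm I\Sigma_2$ proves total and correct for each term. Its weight is computed primitive recursively.

So "$M:A$" and equivalence of sentences are $\Sigma_1$. Lemma 5.3 at a given weight is a conjunction of universally quantified implications between $\Sigma_1$ formulas, and hence is $\Pi_2$. The induction step uses finitely many inversions and one finite iteration, in the case of the induction rule. By F2, $\mathrm I\Sigma_{k+2}$ proves the lemma up to $\gamma$.

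*With CD*, the witnesses of weight $\alpha$ are arithmetically definable from those of smaller weight, uniformly in $\alpha$. So $\mathrm{RA}_{<\omega_{k+2}}$ has a predicate for the witnesses of weight at most $\gamma$. By F1 it proves the lemma up to $\gamma$.

In either theory, an external induction on the arithmetical formula $\varphi$ now proves
$$\text{if }\varphi(\underline{\vec x})\text{ has a witness of weight at most }\gamma,\text{ then }\varphi(\vec x).\tag{2}$$
False literals have no witnesses, by part 2 of the lemma, and parts 1 and 2 handle the connectives and quantifiers. Applying (2) to $A$ completes the proof. ∎

**Corollary 5.5.**

1. *DGA is consistent, also with CD. The bound $j>k$ in Theorem 3.2 cannot be replaced by $j=k$, for any $k\ge1$.*
2. *For $k\ge1$, $\mathrm{DGA}_{k+1}$ proves the consistency of $\mathrm{DGA}_k$.*
3. *$\mathrm{DGA}+\mathrm{CD}$ and KF prove the same arithmetical sentences.*
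4. *DGA and Heyting arithmetic HA prove the same sentences built from equations and inequations by $\land,\lor,\forall,\exists$.*

*Proof.* (1) Every derivation has a finite level, so Theorem 5.4 gives consistency. Diagonalization, as in Theorem 4.3, gives a sentence $C$ that unfolds to $C\multimap_k\bot$. Then $C\vdash_k\bot$. A proof of $C\multimap_k\bot$ would give $C$, and hence $\bot$.

(2) By F2, $\mathrm I\Sigma_{k+3}$ proves $\Pi_2$ transfinite induction up to $\omega_{k+2}$. It also proves the soundness of quantifier-free PRA. So it proves Lemma 5.3 below $\omega_{k+2}$ for all derivations at once, and concludes that $\bot$ is not derivable at level $k$. Theorem 4.2 transfers this $\Pi_1$ sentence to $\mathrm{DGA}_{k+1}$.

(3) The ordinals $\omega_{k+2}$ have limit $\varepsilon_0$.

(4) Without CD, each bounded instance of Lemma 5.3 is a $\Pi_2$ theorem of PA, and hence of HA [Fri78]. The derivation of (2) is intuitionistic. So HA proves the arithmetical theorems of DGA.

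For the converse, both systems can put these sentences in prenex form. Replace $\psi\lor\chi$ by $\exists i((i\ne0\lor\psi)\land(i=0\lor\chi))$, and move quantifiers past conjunctions and decided disjuncts.

Suppose HA proves $\forall x_1\exists y_1\cdots\forall x_r\exists y_r\,\theta$. Realizability [Tro73] gives programs $e_1,\dots,e_r$ such that HA proves: for all $\vec x$, each $e_i(x_1,\dots,x_i)$ halts, and the outputs satisfy $\theta$. This sentence is $\Pi_2$, so DGA proves it by Theorem 4.2. Uniqueness of computations is a quantifier-free theorem of PRA. With it, the basic rules recover the prenex sentence. ∎

## 6 RGA inside DGA

### 6.1 One conditional completes the fold

Add literals $Vs$ and $\neg Vs$, read as "the closed RGA term numbered $s$ is true" and "is false". Number the closed terms bijectively and primitive recursively, so that their constructors become PRA functions. Let $\sigma$ range over coded finite substitutions of closed terms, with unlisted variables sent to $0$. Write $\sigma c$ for the closed instance of a coded term $c$.

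The system $\mathrm{DGA}^V$ extends all of DGA's schemes to this language, including transparency. It adds the following steps, each with its instances of A1.

- **V1.** $\mathrm{Loc}(a_1,\dots,a_m,c)\land V(\sigma a_1)\land\dots\land V(\sigma a_m)\triangleright V(\sigma c)$. The quantifier-free formula $\mathrm{Loc}$ says that its arguments are the premises and conclusion of a local RGA rule.
- **V2.** $V(a\lor b)\triangleright Va\lor Vb$, and $V(\neg(\mathcal A\cdot u))\triangleright\exists n\,V(\neg(u\cdot\underline n))$.
- **V3.** $\forall n\,V(u\cdot\underline n)\triangleright V(\mathcal A\cdot u)$.
- **V4.** $V(\underline m=\underline n)\triangleright m=n$, and $V(\neg a)\triangleright\neg Va$ with its converse.

**Theorem 6.1.** *Every arithmetical theorem of $\mathrm{DGA}^V+\mathrm{CD}$ is true. If this system proves $Vc$ for a closed RGA term $c$, then $c$ is true in the $\omega$-semantics. In particular, the system is consistent.*

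*Proof.* Interpret the $V$-literals by the $\omega$-semantics. Let a $V$-literal be conjunctive if it holds and disjunctive otherwise, with no components in either case. Values are unique, so the two observations of §5.1 remain valid. Include W5.

It remains to check V1–V4 in Lemma 5.3. Repeated inversion shows that the premise of such a step is true. Its conclusion is then true. For V2–V4 this follows from the semantic clauses. For V1, RGA derives $\sigma a_1,\dots,\sigma a_m\vdash\sigma c$, and RGA entailments preserve truth.

So the conclusion is either a true literal, or a disjunctive sentence with a true literal as a component. In the first case there is nothing to show. In the second, that literal has a W5 witness of weight 1, which is lighter than any application. The lemma therefore holds, and the theorem follows as in (2). ∎

Let $\mathrm{Prf}(p,\Gamma,c)$ be RGA's primitive-recursive proof relation, and put $H(\Gamma,\sigma):=\forall h\,(h\notin\Gamma\lor V(\sigma h))$.

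**Theorem 6.2.** *At level 1 and without CD, $\mathrm{DGA}^V$ proves the single sentence*
$$\forall p\,\forall\Gamma\,\forall c\ \Bigl(\neg\mathrm{Prf}(p,\Gamma,c)\ \lor\ \forall\sigma\bigl(H(\Gamma,\sigma)\multimap_1V(\sigma c)\bigr)\Bigr).$$
*It therefore proves that no RGA proof derives $0=1$ from the empty context.*

*Proof.* Write $\multimap$ for $\multimap_1$. Assume that $p$ is a proof, and use course-of-values induction on its entries, with premises before conclusions. The induction formula at an entry $\Gamma\vdash c$ is $\forall\sigma(H\multimap V(\sigma c))$, where $H$ abbreviates $H(\Gamma,\sigma)$.

Facts about contexts, such as $H(\Gamma,\sigma)\land V(\sigma a)\multimap H(\Gamma\cup\{a\},\sigma)$, follow at level 0 and are discharged by Theorem 3.2. Induction and V1 give $V(\underline n=\underline n)$ for all $n$. Consider the rule at the entry.

- *Local rules.* Combine the premises by Lemma 3.1(2) and apply V1.
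- *Hypothesis, weakening and cut.* Use the context facts and Lemma 3.1(1,2).
- *Substitution of $s$ for $v$.* Use the premise at $\sigma[v:=\sigma s]$.
- *Disjunction elimination.* Use V2 and Lemma 3.1(3).
- *Universal introduction.* Extend $\sigma$ by $\underline n$ at the eigenvariable. The added hypothesis becomes $\underline n=\underline n$, so the premise gives $H\multimap V(\sigma u\cdot\underline n)$. Apply Lemma 3.1(4) and V3.
- *Elimination of a negated universal.* By V2, $H\multimap\exists n\,V(\neg(\sigma u\cdot\underline n))$. Use the second premise with $\sigma$ extended by $\underline n$, and apply Lemma 3.1(4).
- *Induction on $v$ in $c$, at the term $a$.* The first two premises and Lemma 3.1(5) give $H\multimap V(\sigma[v:=\underline n]\,c)$ for every $n$. Put $u=\sigma(\lambda v.c)$. The local conversion rule and V3 give $H\multimap V(\mathcal A\cdot u)$. The third premise gives $H\multimap V(\sigma a=\sigma a)$. The local rules of universal elimination and conversion now give $H\multimap V(\sigma[v:=\sigma a]\,c)$.

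At the empty context $H$ is provable, and V4 turns $V(0=1)$ into a false equation. Cases on the decided formula $\mathrm{Prf}$ give the consistency sentence. ∎

Reading a term $c$ as $Vc$, every RGA entailment thus becomes an implication at level 1. RGA's defined truth predicate is one of these terms, and the transparent $T$ sits consistently beside it.

Ford's fold needs two interfaces. The first, substitution of terms with equal values, is an axiom here, through V1. The second, decidedness of the case hypotheses, is the one he proves unavailable [For26, §5.7], and the conditional removes the need for it. At $Y\vdash Y$ the induction now asks only for $VY\multimap_1VY$.

### 6.2 Conditionals cannot be numbers

In $\mathrm{DGA}^V$ the new formulas lie above RGA's terms. It is tempting to make them terms instead, as RGA does with its own formulas. But a true RGA term equals $1$ and may replace $1$ under any $\lambda$-abstraction. That is enough for a paradox, even without a contraction law.

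**Theorem 6.3.** *Let $\mathcal S$ extend RGA by term formers $a\to b$ and $Ta$, with a primitive-recursive coding of its syntax. Suppose these RGA inferences apply to all terms of $\mathcal S$: double-negation introduction, explosion, symmetry and substitution of equality, the passage from $a$ to $a=1$, and the transfer of a proof or refutation from a head reduct to its redex. Suppose also that, for closed $a$ and $b$:*

1. *$\vdash a\to a$;*
2. *if $\vdash a$ and $\vdash\neg b$, then $\vdash\neg(a\to b)$;*
3. *$\vdash T\ulcorner a\urcorner\to a$;*
4. *if $\vdash a$, then $\vdash T\ulcorner a\urcorner$.*

*Then $\mathcal S$ derives $0=1$.*

Conditions 3 and 4 follow from the T-biconditionals and modus ponens.

*Proof.* Let $Q=W\cdot W$, where
$$W=\lambda w.\lambda x.\ \bigl(x\to\neg(w\cdot w\cdot x)\bigr)\to\bigl(1\to\neg(w\cdot w\cdot1)\bigr).$$
For closed $c$, the term $Q\cdot c$ head-reduces to
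$$\bigl(c\to\neg(Q\cdot c)\bigr)\to\bigl(1\to\neg(Q\cdot1)\bigr).\tag{3}$$
At $c=1$ this is an instance of condition 1, so $\vdash Q\cdot1$. Since $\vdash1$, double negation and condition 2 refute the consequent of (3).

The compiled diagonal function gives a closed term $s$ with $\vdash s=\ulcorner\neg(Q\cdot Ts)\urcorner$. Put $C=Ts$. Condition 3 and substitution give $\vdash C\to\neg(Q\cdot C)$, which is the antecedent of (3) at $c=C$. Condition 2 and conversion then give $\vdash\neg(Q\cdot C)$.

By condition 4 and substitution, $\vdash C$, and so $\vdash1=C$. Substituting in $Q\cdot1$ gives $\vdash Q\cdot C$. Explosion finishes the proof. ∎

By Lemma 3.1 and Proposition 3.3, $\multimap_1$ satisfies conditions 1–4 in the consistent system $\mathrm{DGA}^V$. The argument fails there because a sentence is not a term that can be substituted for $1$.

## 7 Related work

**Levels of implication.** Myhill [Myh75] answered Curry's paradox by indexing implication according to the derivations it discharges. Flagg and Myhill [FM87] and Cantini [Can96] developed related hierarchies in type-free theories. Theorem 3.2 follows that idea. The calibration also depends on the laws within a level. Each conditional composes with itself without rising, so one level can carry an entire induction.

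**Logics without contraction.** Grishin [Gri82] proved naive comprehension consistent without contraction, and Petersen [Pet00] studied systems of this kind with additional principles. Nicolai, Piazza and Tesi [NPT22] measure proofs by maxima at additive rules and sums at multiplicative rules. The weights at level 1 are an ordinal version of that measure. Dropping contraction does not by itself ensure arithmetical soundness or compatibility with the $\omega$-rule: Restall [Res93] and Bacon [Bac13] show that naive truth is $\omega$-inconsistent over several contraction-free logics.

**The strength of transparent truth.** Halbach and Horsten [HH06] established the gap between PKF and KF. The base case of Lemma 4.1 and the plan of Theorem 4.3 follow their argument. Nicolai [Nic18] closes the gap by adding transfinite induction, and Field [Fie22] by adding a predicate of classicality. Fischer, Nicolai and Dopico [FND23] close it with a conditional that supports Gentzen's jump, but their truth predicate is transparent only for sentences without that conditional. In DGA, transparency covers the conditionals, and the gap divides into exactly measured levels.

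**Fixed points and ordinal bounds.** Strictly positive fixed points are conservative over HA [Ara11]. Corollary 5.5(4) allows self-reference in antecedents as well, for conditionals without contraction and implication-free conclusions. Clause W4 follows Buchholz's use of finite derivations as notations for infinite ones [Buc91]. The operations $\circ_j$ adapt Bennett's commutative hyperoperations [Ben15] to ordinals.

**Extensionality paradoxes.** Theorem 6.3 is related to the paradoxes of Hinnion and Libert [HL03] and of Field, Lederman and Øgaard [FLØ17]. It assumes no extensionality for classes or functions. RGA's identification of every truth with $1$ takes the place of that assumption. Conditions 1 and 2 hold for Field's conditional [Fie08].

## 8 Conclusion

A grounded arithmetic can have transparent truth and discharge every hypothesis, if discharge moves to a higher conditional. In DGA, each further conditional adds exactly the $\Pi_2$ strength of one more quantifier of induction. With CD, it adds exactly one exponential to the length of the ramified hierarchy. Given axioms for RGA's connectives and local rules, the first conditional already completes RGA's soundness fold.

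**Future work.** Two questions remain open.

- *The strength of $\mathrm{DGA}^V$.* Its soundness proof uses the $\omega$-semantics without an ordinal bound. Extending Theorem 5.4 to it would need a quantitative treatment of RGA's equality substitution.
- *Refutation at higher levels.* The counterexample rule is proved here only for $\multimap_1$. Whether every conditional can have that rule, together with transparency and full discharge, is not settled.
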